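# Split closure and intersection cuts without duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2005, Andersen, Cornuéjols and Li proved that the convex hull of the points of a polyhedron that satisfy a split disjunction is determined by the linearly independent subsets of the constraints. It follows that intersection cuts suffice to describe the split closure of a mixed integer linear program. Shorter proofs have since been obtained from mixed integer rounding and from linear programming duality. We give a proof that needs neither. It combines a membership criterion of Bonami with Radon's argument for Helly's theorem, and it uses only convex combinations and elementary linear algebra. The same argument yields the theorem of Andersen, Cornuéjols and Li on general two-term disjunctions.

## 1. Introduction

Intersection cuts go back to Balas [3], who computed them from a basis of the linear relaxation of a Mixed Integer Linear Program (MILP). In 1990, Cook, Kannan and Schrijver [8] studied split cuts, which may draw on all the constraints at once. They showed that, for rational data, these cuts define a polyhedron, the split closure.

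In 2003, Balas and Perregaard [5] established that, for the disjunctions $x_j\le 0\vee x_j\ge 1$ of a mixed 0–1 program, nothing is lost by using only intersection cuts, as long as infeasible bases are allowed. Andersen, Cornuéjols and Li [1] extended this to every polyhedron and every disjunction defined by two parallel hyperplanes. Their geometric proof analyzes facets in the full-dimensional case and then reduces the other cases to it. Their algebraic proof analyzes the dual basic solutions of a lifted linear program.

Shorter arguments followed. Dash, Günlük and Raack [9] derived the result for split cuts from their equivalence with mixed integer rounding cuts [11]. Bonami [6] expressed membership in the hull of a split disjunction as a linear program in the original space, and related its dual feasible bases to intersection cuts. The textbook proof of Conforti, Cornuéjols and Zambelli [7, Sect. 5.1.1] also combines this membership criterion with duality.

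These last two works are the closest to ours. We start from Bonami's criterion, which we reprove, but we do not pass to the dual.

### 1.1. Notation

Our notation is close to that of [1]. Let $P:=\{x\in\mathbb R^n: Ax\le b\}$, where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The rows of $A$ are $a_i^T$ for $i\in M:=\{1,\dots,m\}$. As in [1], they are assumed to be non-zero. For $S\subseteq M$, put

$$P(S):=\{x\in\mathbb R^n: a_i^Tx\le b_i,\ \forall i\in S\},$$

and let $r(S)$ be the rank of $\{a_i\}_{i\in S}$. Write $r:=r(M)$ and

$$\mathcal B_r^*:=\{B\subseteq M: |B|=r(B)=r\}.$$

Every linearly independent set of rows extends to a member of $\mathcal B_r^*$. In particular, $P=\bigcap_{B\in\mathcal B_r^*}P(B)$.

A *general split disjunction* $D$ is a condition $\pi^Tx\le\pi_0^1\vee\pi^Tx\ge\pi_0^2$ with real data and $\pi_0^1<\pi_0^2$. Its solution set is $F_D$. It is a *split disjunction* if $\pi$ and $\pi_0^1$ are integral, $\pi_0^2=\pi_0^1+1$, and $\pi$ is supported on the integer variables of the MILP. Let $SC(S)$ be the intersection of the sets $\operatorname{Conv}(P(S)\cap F_D)$ over all split disjunctions $D$. The *split closure* is $SC:=SC(M)$.

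Here $\operatorname{Conv}$ is the convex hull, with no closure taken. If $C_1$ and $C_2$ are convex, a point of $\operatorname{Conv}(C_1\cup C_2)$ that belongs to neither set lies strictly between a point of $C_1$ and a point of $C_2$. To see this, group the terms of a convex combination.

### 1.2. Main Contributions

Our contribution is a simpler proof of the main theorem of [1], stated as Theorem 1 below, in its full generality.

The earlier proofs are about cuts. They obtain multipliers for a cut from duality or from the equivalence with mixed integer rounding. They then arrange that the multipliers have linearly independent support, and check that the resulting inequality is valid for some set $\operatorname{Conv}(P(B)\cap F_D)$.

The proof given here never produces a cut. One linear dependence replaces all three steps (Lemma 3). No separation theorem, Farkas lemma or optimal basis is used, and we do not need to know that the hulls are closed. Empty, unbounded, non-pointed and lower-dimensional polyhedra need no separate treatment. Lemma 3 is a variant of Helly's theorem, and its proof is an adaptation of Radon's [12]. To our knowledge, its use for this problem is new.

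The same lemma also gives a short proof of the theorem of [1] on two-term disjunctions (Theorem 3).

Sect. 2 states the results, with the numbers they have in [1]. Sect. 3 proves, for completeness, the known facts about a single set $P(B)$. Sect. 4 contains the entire proof of Theorem 1 and does not depend on Sect. 3 for it. Sect. 5 treats two-term disjunctions.

## 2. Outline

### 2.1. Conic polyhedra and intersection cuts

Fix $B\in\mathcal B_r^*$. Write $s_i(x):=b_i-a_i^Tx$, and let $V(B)$ be the non-empty affine space on which $s_i$ vanishes for all $i\in B$. For $i\in B$, choose $r^i$ with $a_i^Tr^i=-1$ and $a_k^Tr^i=0$ for $k\in B\setminus\{i\}$. Then

$$x-\sum_{i\in B}s_i(x)\,r^i\in V(B)\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

Suppose $V(B)\cap F_D=\emptyset$. Then $\pi^Tx$ is bounded on $V(B)$, so it has a constant value $p$ there, with $\pi_0^1<p<\pi_0^2$. The *intersection cut* of $B$ and $D$ is

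$$\sum_{i\in B}\gamma_i\,s_i(x)\ge 1,\qquad\text{where }\ \gamma_i:=\max_{k=1,2}\frac{\pi^Tr^i}{\pi_0^k-p}\ge 0.\tag{2}$$

In the notation of [1], $\gamma_i=1/\alpha_i$.

**Lemma 1.** *Let $B\in\mathcal B_r^*$ and let $D$ be a general split disjunction.*

*(i) If $V(B)$ meets $F_D$, then $\operatorname{Conv}(P(B)\cap F_D)=P(B)$.*

*(ii) Otherwise, $\operatorname{Conv}(P(B)\cap F_D)$ consists of the points of $P(B)$ that satisfy (2).*

### 2.2. Arbitrary polyhedra

**Theorem 1.** *Every general split disjunction $D$ satisfies*

$$\operatorname{Conv}(P\cap F_D)=\bigcap_{B\in\mathcal B_r^*}\operatorname{Conv}(P(B)\cap F_D).\tag{3}$$

The idea of the proof is as follows. A point between the two hyperplanes of $D$ is in the hull exactly when some segment through it joins the hyperplanes inside $P$. Each constraint restricts the direction $d$ of this segment by confining $a_i^Td$ to an interval that contains $0$. A minimal inconsistent family of such restrictions turns out to be linearly independent.

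Intersecting (3) over all split disjunctions and applying Lemma 1 gives the following.

**Corollary 1.** *$SC=\bigcap_{B\in\mathcal B_r^*}SC(B)$. Hence $SC$ consists of the points of $P$ that satisfy all intersection cuts arising from sets $B\in\mathcal B_r^*$ and split disjunctions.*

As in [1], the theorem of Cook, Kannan and Schrijver follows.

**Theorem 2.** *If $A$ and $b$ are rational, then $SC$ is a polyhedron.*

### 2.3. Two-term disjunctions

It was observed in [1] that (3) can fail for other two-term disjunctions. For a small example, take $P=\{x\in\mathbb R^2:-1\le x_2\le 1\}$. Let $F$ be the union of the segments $[(1,1),(-2,2)]$ and $[(1,-1),(-2,-2)]$. Then $P\cap F=\{(1,1),(1,-1)\}$, whose convex hull misses the origin. Once either constraint is dropped, the hull contains the origin.

One extra constraint is always enough. The next theorem is stated in [1] for polyhedral terms, but convexity suffices.

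**Theorem 3.** *Let $F=F_1\cup F_2$, where $F_1,F_2\subseteq\mathbb R^n$ are convex, and suppose $m\ge r+1$. Then*

$$\operatorname{Conv}(P\cap F)=\bigcap_{T\in\mathcal C}\operatorname{Conv}(P(T)\cap F)\tag{4}$$

*holds for $\mathcal C=\mathcal C_1^*:=\{T\subseteq M:|T|=r+1,\ r(T)=r\}$. If $r=n$, it also holds for $\mathcal C=\mathcal C_2^*:=\{T\subseteq M:|T|=n,\ r(T)\ge n-1\}$.*

## 3. Conic polyhedra and split disjunctions

The arguments in this section are not new. The first condenses those of [3] and [1].

*Proof of Lemma 1.* (i) Let $v\in V(B)\cap F_D$. By symmetry, assume $\pi^Tv\le\pi_0^1$. If $x\in P(B)\setminus F_D$, the half-line from $v$ through $x$ stays in $P(B)$, and $\pi^T$ increases without bound along it. So $x$ lies between $v$ and another point of $P(B)\cap F_D$.

(ii) Let $x\in P(B)$ and $\sigma:=\sum_{i\in B}\gamma_is_i(x)$. By (1), $\pi^Tx-p=\sum_{i\in B}s_i(x)\pi^Tr^i$. Hence $\sigma\ge(\pi^Tx-p)/(\pi_0^k-p)$ for $k=1,2$. If $x\in F_D$, one of these ratios is at least $1$. Thus (2) is valid for $\operatorname{Conv}(P(B)\cap F_D)$.

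Conversely, suppose $\sigma\ge1$. Let $J:=\{i\in B:\gamma_i>0\}$ and $w:=x-\sum_{i\in J}s_i(x)r^i$. Then $w\in P(B)$, and $\pi^Tw=p$ because $\pi^Tr^i=0$ for $i\in B\setminus J$. We have the convex combination

$$x=\sum_{i\in J}\frac{\gamma_is_i(x)}{\sigma}\Big(w+\frac{\sigma}{\gamma_i}r^i\Big).$$

Each point in parentheses lies in $P(B)$, and its value under $\pi^T$ is $p+\sigma(\pi_0^k-p)$ for some $k\in\{1,2\}$. Since $\sigma\ge1$, it lies in $F_D$. $\square$

Next we use the Gordan–Dickson lemma [10], as Averkov [2] did for more general closures. It states that every $X\subseteq\mathbb Z_+^r$ has a finite subset $X'$ such that each vector of $X$ is componentwise at least some vector of $X'$.

**Lemma 2.** *If $A$ and $b$ are rational and $B\in\mathcal B_r^*$, then $SC(B)$ is a polyhedron.*

*Proof.* Choose $v\in V(B)$ and the vectors $r^i$ to be rational, with common denominator $g$. Consider the cut (2) of a split disjunction. The numbers $g\pi^Tr^i$ are integers, and $g|\pi_0^k-p|=g|\pi_0^k-\pi^Tv|$ lies in $\{1,\dots,g-1\}$. So $g!\,\gamma$ is a non-negative integer vector. Since $s_i\ge0$ on $P(B)$ for $i\in B$, the Gordan–Dickson lemma shows that finitely many of these cuts imply all the others on $P(B)$. Now apply Lemma 1. $\square$

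Theorem 2 follows from Lemma 2 and Corollary 1, because $\mathcal B_r^*$ is finite.

## 4. Characterization of the split closure

We now prove Theorem 1. For $t\in\mathbb R$, write $t^+:=\max\{t,0\}$ and $t^-:=\max\{-t,0\}$.

**Lemma 3.** *Let $Q\subseteq\mathbb R^k$ be convex. For each $j$ in a finite set $S$, let $f_j$ be a linear function on $\mathbb R^k$ and let $I_j$ be an interval containing $0$. Suppose the system*

$$d\in Q,\qquad f_j(d)\in I_j\quad\forall j\in S\tag{5}$$

*has no solution, but has one whenever an index is removed from $S$. Then the functions $f_j$, $j\in S$, are linearly independent.*

*Proof.* For $i\in S$, let $d^i$ solve the system with index $i$ removed. If the $f_j$ are dependent, the square matrix $(f_j(d^i))_{j,i\in S}$ is singular. So there is $\lambda\ne0$ with $\sum_i\lambda_if_j(d^i)=0$ for all $j\in S$. Multiplying $\lambda$ by a non-zero scalar, we may assume $1=\sum_i\lambda_i^+\ge\sum_i\lambda_i^-$. Then $d:=\sum_i\lambda_i^+d^i$ lies in $Q$, and for every $j\in S$,

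$$f_j(d)=\sum_i\lambda_i^+f_j(d^i)=\sum_i\lambda_i^-f_j(d^i).$$

In one of these two sums, the term $i=j$ has coefficient zero. That sum is a convex combination of $0$ and the numbers $f_j(d^i)$ with $i\ne j$, all of which lie in $I_j$. Hence $d$ solves (5), a contradiction. $\square$

*Proof of Theorem 1.* The inclusion "$\subseteq$" holds because $P\subseteq P(B)$. Suppose some $\hat x$ belongs to the right-hand side of (3) but not to the left-hand side. Then $\hat x\in P$, and therefore $\hat x\notin F_D$. Translate so that $\hat x=0$. Now $b\ge0$ and $\pi_0^1<0<\pi_0^2$.

In these coordinates, Bonami's criterion [6, Proposition 2] says that, for every $S\subseteq M$,

$$0\in\operatorname{Conv}(P(S)\cap F_D)\iff\exists\,d:\ \pi^Td=1,\ \ \pi_0^1d\in P(S),\ \ \pi_0^2d\in P(S).\tag{6}$$

Indeed, given such a $d$, the points $\pi_0^1d$ and $\pi_0^2d$ lie in $F_D$, and $0$ is between them. Conversely, if $0$ is in the hull, it lies on a segment $[y,z]\subseteq P(S)$ with $\pi^Ty\le\pi_0^1$ and $\pi^Tz\ge\pi_0^2$. This segment contains $\pi_0^1d$ and $\pi_0^2d$ for $d:=z/\pi^Tz$.

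The right-hand side of (6) asks for a solution of (5) with

$$Q=\{d:\pi^Td=1\},\qquad f_j(d)=a_j^Td,\qquad I_j=\{t:\pi_0^1t\le b_j,\ \pi_0^2t\le b_j\},$$

and $0\in I_j$ because $b_j\ge0$. Choose a minimal $S\subseteq M$ with $0\notin\operatorname{Conv}(P(S)\cap F_D)$. By Lemma 3, the vectors $\{a_j\}_{j\in S}$ are linearly independent, so $S\subseteq B$ for some $B\in\mathcal B_r^*$. Then $0\notin\operatorname{Conv}(P(B)\cap F_D)$, contrary to the choice of $\hat x$. $\square$

## 5. Disjunctive hulls for two-term disjunctions

Let $F=F_1\cup F_2$ with $F_1$ and $F_2$ convex. In (6), the parallel hyperplanes fix the ratio in which the origin divides the segment. For general $F$, this ratio becomes one more variable, as in the formulation of Balas [4]. This accounts for the extra constraint in Theorem 3.

**Lemma 4.** *Let $\hat x\in\mathbb R^n$, and let $S\subseteq M$ be minimal with $\hat x\notin\operatorname{Conv}(P(S)\cap F)$. Then (i) $|S|\le r(S)+1$ and (ii) $|S|\le n$.*

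*Proof.* If $\hat x\notin P(S)$, minimality gives $|S|=1$ and we are done. Otherwise $\hat x\notin F$. Translate so that $\hat x=0$, which gives $b_j\ge0$ for $j\in S$. For $T\subseteq S$, we have $0\in\operatorname{Conv}(P(T)\cap F)$ if and only if

$$\theta y+(1-\theta)z=0\quad\text{for some }y\in P(T)\cap F_1,\ \ z\in P(T)\cap F_2,\ \ 0<\theta<1.\tag{7}$$

(i) Substitute $d=\theta y=-(1-\theta)z$, and let

$$Q:=\{(d,\theta):0<\theta<1,\ d\in\theta F_1,\ -d\in(1-\theta)F_2\}.$$

This set is convex, because $\alpha C+\beta C=(\alpha+\beta)C$ for convex $C$ and $\alpha,\beta>0$. Constraint $j$ holds at both $y$ and $z$ exactly when $\theta b_j-a_j^Td\in[0,b_j]$. By Lemma 3, the vectors $(-a_j,b_j)$, $j\in S$, are linearly independent. Deleting the last coordinate lowers their rank by at most one, so $|S|\le r(S)+1$.

(ii) For $i\in S$, take $y^i$ and $z^i$ from (7) with $T=S\setminus\{i\}$. Then $y^i=-t_iz^i$ for some $t_i>0$. If $|S|>n$, there is $\lambda\ne0$ with $\sum_i\lambda_iy^i=0$. Thus

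$$u:=\sum_i\lambda_i^+y^i=\sum_i\lambda_i^-y^i\qquad\text{and}\qquad -u=\sum_it_i\lambda_i^+z^i=\sum_it_i\lambda_i^-z^i.$$

Let $y$ be $u$ divided by the larger of $\sum_i\lambda_i^+$ and $\sum_i\lambda_i^-$. It is a convex combination of the $y^i$, so $y\in F_1$. For $j\in S$, one of the two expressions for $u$ omits $y^j$. It exhibits $y$ as a convex combination of $0$ and the points $y^i$ with $i\neq j$, all of which satisfy constraint $j$. Hence $y\in P(S)\cap F_1$.

In the same way, a positive multiple $z$ of $-u$ lies in $P(S)\cap F_2$. Since $0\in[y,z]$, this contradicts the choice of $S$. $\square$

*Proof of Theorem 3.* The inclusion "$\subseteq$" in (4) is clear. Let $\hat x\notin\operatorname{Conv}(P\cap F)$ and take $S$ as in Lemma 4. It suffices to extend $S$ to a member of $\mathcal C$.

Add rows to $S$ one at a time, each raising the rank, until the rank is $r$. By Lemma 4(i), the size exceeds the rank by at most one throughout. The final set has $r+1$ or $r$ elements. In the second case, add any further row. This gives a member of $\mathcal C_1^*$.

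If $r=n$, Lemma 4(ii) shows that this process passes through a set of size $n$. Its rank is at least $n-1$, so it belongs to $\mathcal C_2^*$. $\square$
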